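\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EZ}{\mathbb{E}_{\mathcal{Z}}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{A Short Proof That Deep MIMO Detection Approaches the MAP Detector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Gao, Zhang, Li, and Xu showed that a multiple-input multiple-output (MIMO) detector built on a rectified linear unit (ReLU) network, and trained by maximum likelihood, learns the posterior distribution used by the maximum a posteriori (MAP) detector. The accuracy is arbitrary in Kullback-Leibler divergence, and the convergence is at least polynomial in the number of training samples. We give a short, self-contained proof. For the approximation error, we add a small constant to the posterior, which makes its logarithm bounded. For the generalization error, we apply one exponential inequality at the points of a fixed grid of parameters. The argument uses no symmetrization, no data-dependent cover, and no description of the linear regions of the network. It also gives more: one hidden layer suffices, the posterior needs no integrability condition, and the conclusion holds almost surely whenever the received signal has finite power.
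\end{abstract}

\section{Introduction}

In a multiple-input multiple-output (MIMO) link, the maximum a posteriori (MAP) detector has the smallest possible error probability, but it requires an accurate model of the channel. Detectors based on deep learning (DL) are instead fitted to examples of transmitted and received signals~\cite{samuel,deepsic}. It is natural to ask whether enough examples can replace the model.

Hu \emph{et al.}~\cite{hu} answered this question for a data-driven detector, namely a fully connected deep neural network (DNN) with rectified linear units (ReLU), bounded parameters, and a softmax output. Their main conclusion~\cite[Corollary~1]{hu} is that the trained network comes arbitrarily close to the true posterior in Kullback-Leibler (KL) divergence. It combines an approximation theorem~\cite[Theorem~1]{hu} with a finite-sample bound~\cite[Theorem~2]{hu}. The first is derived from the representation of piecewise linear functions by ReLU DNNs~\cite{arora}. The second uses the linear regions of the network, Rademacher symmetrization~\cite{pollard}, and several estimates from an earlier study of channel estimation~\cite{huce}.

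Related analyses work in somewhat different settings. Universal approximation~\cite{cybenko,hornik} and a uniform law of large numbers~\cite{jennrich} form the classical route to consistency, but they give no finite-sample bound. A grid of parameters and Hoeffding's inequality give such a bound when the loss is bounded~\cite{beck}. For softmax networks, Bos and Schmidt-Hieber~\cite{bos} obtain rates in a truncated KL divergence for smooth posteriors on the unit cube, and Yara and Terada~\cite{yara} obtain rates in the Hellinger distance. For MIMO receivers, Yi \emph{et al.}~\cite{yi} bound the Rademacher complexity of learned interference cancellation. In the problem of~\cite{hu}, the input and the loss are unbounded, only low moments are assumed, and the divergence is not truncated.

In this paper, we show that this problem is no harder than the bounded one. Our contributions are the following.
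\begin{itemize}
\item We prove the approximation theorem with one hidden layer and for every distribution of the data. The hypothesis in~\cite{hu} that the log-posterior is square integrable is removed.
\item We bound the generalization error by a union bound over a deterministic grid. A two-line recursion controls both the size of the network output and its sensitivity to the parameters. A self-normalized inequality then takes the place of symmetrization. Corollary~\ref{cor:form} recovers the bound of~\cite{hu}, and Remark~\ref{rem:constant} discusses a factor omitted from one of its constants.
\item We deduce the main conclusion of~\cite{hu} in full, with almost sure convergence, assuming only a finite second moment.
\end{itemize}

The tools are known, and what we contribute is their combination. The density argument is that of Cybenko~\cite{cybenko} and Hornik~\cite{hornik}. Approximating probabilities are also kept away from zero in~\cite{bos}. Layer-by-layer perturbation bounds and grids appear in~\cite{huce,beck}. The exponential inequality and its proof are adapted from Bercu and Touati~\cite{bercu}, whose result was applied to heavy-tailed losses by Haddouche and Guedj~\cite{haddouche}. We prove each of these steps below, using only textbook analysis and probability. The separate result of~\cite{hu} on model-driven detectors is not considered.

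Section~\ref{sec:model} recalls the system model and the MAP detector. Section~\ref{sec:dl} defines the DL detector and states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

\textit{Notations}: Vectors and matrices are set in boldface. We write $\|\cdot\|_2$ for the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ for the largest absolute entry. The symbol $\E$ denotes expectation, and $\EZ$ denotes the average over a training set $\mathcal{Z}$.

\section{Traditional MIMO Detection}\label{sec:model}

\subsection{System Model}

With $d_t$ transmit and $d_r$ receive antennas, the real-valued linear model is
\begin{align}
\x=\mathbf{H}\mathbf{s}+\mathbf{n},
\end{align}
where $\x\in\mathbb{R}^{2d_r}$ is the received signal, $\mathbf{H}$ is the channel, $\mathbf{n}$ is Gaussian noise, and $\mathbf{s}\in\mathbb{S}^{2d_t}$ for a finite alphabet $\mathbb{S}$ with $|\mathbb{S}|\geq2$. Nonlinear distortion may be present at either end of the link. We number the $K=|\mathbb{S}|^{2d_t}$ symbol vectors and let $u\in\{1,\ldots,K\}$ be the number of the one transmitted.

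The form of the channel plays no role below. The pair $(\x,u)$ may have any distribution such that
\begin{align}\label{eq:mu}
\mu=\E\{\|\x\|_2^2\}<\infty,
\end{align}
which is also assumed in~\cite[Lemma~1 and Theorem~2]{hu}.

\subsection{MAP Detector}

Let $p_o(u|\x)$ be the posterior probability of $u$ given $\x$. The MAP detector outputs an index that maximizes $p_o(\cdot|\x)$. The function $p_o$ is therefore the object to be learned.

\section{Data-driven DL Detector}\label{sec:dl}

\subsection{Basic Setting}

The network has $l\geq1$ hidden layers and widths $\mathbf{d}=(d_0,\ldots,d_{l+1})$, with $d_0=2d_r$ and $d_{l+1}=K$. With $\varphi(z)=\max\{0,z\}$ applied entry-wise, it computes
\begin{align}\label{eq:net}
\mathbf{h}_0=\x,\qquad
\mathbf{h}_{i+1}=\varphi(\mathbf{W}_i\mathbf{h}_i+\mathbf{b}_i)\ \ (0\leq i<l),\qquad
\mathbf{f}_{\bt}(\x)=\mathbf{h}_{l+1}=\mathbf{W}_l\mathbf{h}_l+\mathbf{b}_l.
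\end{align}
The vector $\bt$ lists all $d_s=\sum_{i=0}^{l}d_{i+1}(d_i+1)$ weights and biases. It ranges over the cube $\Theta_R=[-R,R]^{d_s}$, where $R\geq1$. The softmax output $p_{\bt}$ is given by
\begin{align}
\ln p_{\bt}(u|\x)=\Lambda_u(\mathbf{f}_{\bt}(\x)),\qquad
\Lambda_u(\mathbf{f})=f_u-\ln\sum_{j=1}^{K}e^{f_j}.
\end{align}
The gradient of $\Lambda_u$ is a difference of two probability vectors, so its norm is at most $2$. Hence
\begin{align}\label{eq:lip}
|\Lambda_u(\mathbf{f})-\Lambda_u(\mathbf{g})|\leq2\|\mathbf{f}-\mathbf{g}\|_2 .
\end{align}

The training set $\mathcal{Z}$ consists of the first $M$ terms of a sequence $(\x_m,u_m)$ of independent copies of $(\x,u)$. Put
\begin{align}
J(p)=\E\{\ln p(u|\x)\},\qquad J_{\mathcal{Z}}(p)=\EZ\{\ln p(u|\x)\},\qquad
\KL(p_o,p)=J(p_o)-J(p).
\end{align}
The quantity $-J(p_o)$ is a conditional entropy and lies in $[0,\ln K]$. Let $\bt_o$ maximize $J(p_{\bt})$ over $\Theta_R$, and let $\bt_{\mathcal{Z}}$ be any measurable maximizer of $J_{\mathcal{Z}}(p_{\bt})$ over $\Theta_R$. Both maxima are attained, since the objectives are continuous by~\eqref{eq:mu} and Lemma~\ref{lem:net} below. The DL detector outputs an index that maximizes $p_{\bt_{\mathcal{Z}}}(\cdot|\x)$.

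\subsection{Performance Analysis}

As in~\cite{hu}, we split the divergence into an approximation error and a generalization error:
\begin{align}\label{eq:split}
\KL(p_o,p_{\bt_{\mathcal{Z}}})=\KL(p_o,p_{\bt_o})+G_{\mathcal{Z}},\qquad
G_{\mathcal{Z}}=J(p_{\bt_o})-J(p_{\bt_{\mathcal{Z}}}).
\end{align}
The first term is handled by the following theorem, proved in Appendix~\ref{app:approx}.

\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$ there are $d_*$ and $R_*$ with the following property. If $l\geq1$, all hidden layers have width at least $d_*$, and $R\geq R_*$, then
\begin{align}
\KL(p_o,p_{\bt_o})\leq\varepsilon.
\end{align}
\end{theorem}

\begin{remark}
The choice $l=1$ is within the limit of $\lceil\log_2(d_0+1)\rceil$ hidden layers in~\cite[Theorem~1]{hu}. The posterior may be discontinuous and may vanish.
\end{remark}

For the second term, define
\begin{align}\label{eq:A}
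\alpha=R\|\mathbf{d}\|_\infty,\qquad \beta=\frac{\alpha}{\alpha-1},\qquad
A(\x)=\alpha^{l+1}(\|\x\|_2+\beta)-\beta .
\end{align}
We need one lemma about the network and one about sample means. They are proved in Appendices~\ref{app:net} and~\ref{app:mean}.

\begin{lemma}\label{lem:net}
For all $\bt,\bl\in\Theta_R$ and all $(\x,u)$,
\begin{align}
|\ln p_{\bt}(u|\x)-\ln p_{\bl}(u|\x)|\leq
2A(\x)\min\Big\{2,\ \frac{(l+1)\|\bt-\bl\|_\infty}{R}\Big\}.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:mean}
Let $\tau,v>0$, and let $Y$ be a real function of $(\x,u)$ with $\E\{Y^2\}\leq v$. Then
\begin{align}
\Prob\big(\E\{Y\}-\EZ\{Y\}\geq\tau,\ \EZ\{Y^2\}\leq v\big)\leq\exp\Big(-\frac{M\tau^2}{4v}\Big).
\end{align}
\end{lemma}

Lemma~\ref{lem:mean} has the form of Hoeffding's inequality, with second moments in place of a bound on $Y$. This lets us treat the unbounded loss directly, as Appendix~\ref{app:gen} does to obtain the next theorem.

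\begin{theorem}\label{thm:gen}
Let $\varepsilon>0$ and $\delta>\sqrt{\mu}$, and put
\begin{align}
B=\alpha^{l+1}(\delta+\beta)-\beta,\qquad
N=\Big\lceil\frac{8(l+1)B}{\varepsilon}\Big\rceil,\qquad
\mathcal{E}=\big\{\EZ\{\|\x\|_2^2\}\leq\delta^2\big\}.
\end{align}
Then, for every $M\geq1$,
\begin{align}\label{eq:gen}
\Prob\big(\{G_{\mathcal{Z}}>\varepsilon\}\cap\mathcal{E}\big)\leq N^{d_s}\exp\Big(-\frac{M\varepsilon^2}{256B^2}\Big).
\end{align}
If $\|\x\|_2^2$ has finite variance $\sigma^2$, then also
\begin{align}\label{eq:gen2}
\Prob(G_{\mathcal{Z}}>\varepsilon)\leq N^{d_s}\exp\Big(-\frac{M\varepsilon^2}{256B^2}\Big)+\frac{\sigma^2}{M(\delta^2-\mu)^2}.
\end{align}
\end{theorem}

\begin{remark}
Take $\varepsilon=16B\sqrt{(d_s+1)(\ln M)/M}$ in~\eqref{eq:gen2}. For a fixed network and large $M$ we have $N\leq M$, so $G_{\mathcal{Z}}\leq\varepsilon$ except with probability $O(1/M)$. The convergence is thus at least polynomial in $M$.
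\end{remark}

The two theorems yield the main result, which contains~\cite[Corollary~1]{hu}. Its proof is in Appendix~\ref{app:main}.

\begin{corollary}\label{cor:main}
For every $\varepsilon>0$, every depth $l\geq1$, all sufficiently wide hidden layers, and all sufficiently large $R$, almost surely $\KL(p_o,p_{\bt_{\mathcal{Z}}})\leq\varepsilon$ for all large $M$. In particular,
\begin{align}
\lim_{M\to\infty}\Prob\big(\KL(p_o,p_{\bt_{\mathcal{Z}}})>\varepsilon\big)=0 .
\end{align}
\end{corollary}

\begin{remark}
If $i$ maximizes a probability vector $p$ and $j$ maximizes a probability vector $q$, then $p_i-p_j\leq(p_i-q_i)+(q_j-p_j)\leq\sum_k|p_k-q_k|$. By the inequalities of Pinsker and Jensen, the error probability of the DL detector therefore exceeds that of the MAP detector by at most $\sqrt{2\KL(p_o,p_{\bt_{\mathcal{Z}}})}$.
\end{remark}

\begin{remark}
If the receiver knows $\mathbf{H}$ and $\mathbf{H}$ has a finite second moment, replace $\x$ by $(\x,\mathrm{vec}(\mathbf{H}))$ and enlarge $d_0$ accordingly. The same proofs apply, and the target becomes the posterior given both $\x$ and $\mathbf{H}$.
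\end{remark}

For comparison, we finally express Theorem~\ref{thm:gen} in the constants of~\cite{hu}, which are
\begin{align}
\delta_1=(1+\ln K)^2B^2,\qquad \delta_2=3^{l+1}2^6\alpha^l(\delta+\beta).
\end{align}
The arithmetic is in Appendix~\ref{app:form}.

\begin{corollary}\label{cor:form}
In the setting of~\eqref{eq:gen2}, we have
\begin{align}\label{eq:form}
\Prob(G_{\mathcal{Z}}>\varepsilon)\leq\exp\Big(-\frac{M\varepsilon^2}{1024\delta_1}\Big)+\frac{\sigma^2}{M(\delta^2-\mu)^2}
\end{align}
under either of the following conditions:
\begin{itemize}
\item[(a)] $M\geq1024\,\delta_1d_s\,\varepsilon^{-2}\ln(\alpha\delta_2/\varepsilon)$;
\item[(b)] $M\geq1024\,\delta_1d_s\,\varepsilon^{-2}\ln(\delta_2/\varepsilon)$ and $\varepsilon\leq\delta_2/\sqrt{\alpha}$.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:constant}
The bound in~\cite[Theorem~2]{hu} is~\eqref{eq:form} with its two terms multiplied by $8$ and $4$.\footnote{We read the unbalanced parenthesis in the printed $\delta_1$ as above. We read $\sigma^2$, rather than $\sigma$, as the variance, in agreement with the use of Chebyshev's inequality in~\cite{hu}.} It is stated under the sample-size condition in (b) and one further condition that we do not need, with no upper limit on $\varepsilon$. The covering argument given there, however, leads to (a). The factor $\|\mathbf{d}\|_\infty$ in the covering bound is dropped in~\cite[Appendix~D]{hu}, and the radius $R$ of the cube is missing in both places. Restoring them changes $\delta_2$ to $\alpha\delta_2$.

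Part (a) proves this corrected statement for every $\varepsilon$. Part (b) proves the printed statement for $\varepsilon\leq\delta_2/\sqrt{\alpha}$. This includes every $\varepsilon\leq576\sqrt{K}$, whereas uniform guessing already has divergence at most $\ln K$. For $\varepsilon>\delta_2/\sqrt{\alpha}$ we neither prove nor refute the statement with the printed constant. Corollary~\ref{cor:main} does not depend on this point.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

We have given a short proof that a data-driven ReLU detector approaches the MAP detector. A shift of the posterior reduces the approximation step to a bounded target, and a self-normalized inequality reduces the generalization step to a union bound over a grid. Finite received power suffices for almost sure convergence, and a finite fourth moment gives an explicit polynomial rate. As in~\cite{hu}, the results concern a global maximizer of the training likelihood and do not address how to compute one.

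\appendices

\section{Proof for Theorem~\ref{thm:approx}}\label{app:approx}

Let $\mathcal{V}$ be the vector space of bounded real functions of $\x$ computed by ReLU networks with one hidden layer of any width. We first show that $\mathcal{V}$ is dense in $L^2(P_{\x})$, where $P_{\x}$ is the law of $\x$. Suppose that $h\in L^2(P_{\x})$ is orthogonal to $\mathcal{V}$. The ramps
\begin{align}
\varphi\big(k(\mathbf{w}^T\x-b)+1\big)-\varphi\big(k(\mathbf{w}^T\x-b)\big)
\end{align}
belong to $\mathcal{V}$, take values in $[0,1]$, and tend to the indicator of $\{\mathbf{w}^T\x\geq b\}$ as $k\to\infty$. By dominated convergence, the finite signed measure $h\,dP_{\x}$ vanishes on every half-space. Its image under each map $\x\mapsto\mathbf{w}^T\x$ is then zero, and so is its Fourier transform. Hence $h=0$ almost surely, which proves density.

Now set $\eta=\varepsilon/(2K)$ and $g_j(\x)=\ln(p_o(j|\x)+\eta)$ for $j=1,\ldots,K$. These functions are bounded, and
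\begin{align}\label{eq:shift}
\Lambda_u(\mathbf{g}(\x))=\ln\frac{p_o(u|\x)+\eta}{1+K\eta}\geq\ln p_o(u|\x)-\frac{\varepsilon}{2}.
\end{align}
By density, there is $\mathbf{f}$ with entries in $\mathcal{V}$ and $\E\{\|\mathbf{f}(\x)-\mathbf{g}(\x)\|_2\}\leq\varepsilon/4$. Then~\eqref{eq:lip} and~\eqref{eq:shift} give $\E\{\Lambda_u(\mathbf{f}(\x))\}\geq J(p_o)-\varepsilon$.

The hidden units of the $K$ entries together form one hidden layer that computes $\mathbf{f}$. Let $d_*$ be its width, and let $R_*\geq1$ bound its parameters. A wider network computes $\mathbf{f}$ by giving the extra units zero weights. A deeper one does so by inserting identity layers, since $\varphi\circ\varphi=\varphi$. Thus $\mathbf{f}=\mathbf{f}_{\bt}$ for some $\bt\in\Theta_R$, and $J(p_{\bt_o})\geq J(p_{\bt})\geq J(p_o)-\varepsilon$.\hfill$\square$

\section{Proof for Lemma~\ref{lem:net}}\label{app:net}

Put $\rho=\|\bt-\bl\|_\infty/R$, and mark the quantities in~\eqref{eq:net} that belong to $\bl$ with a prime. Each weight matrix or bias has at most $\|\mathbf{d}\|_\infty^2$ entries. Its norm is therefore at most $\alpha$, and it differs from its primed version by at most $\rho\alpha$ in norm.

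Let $a_i=\alpha^i(\|\x\|_2+\beta)-\beta$, so that $a_0=\|\x\|_2$, $a_{i+1}=\alpha(a_i+1)$, and $a_{l+1}=A(\x)$. We claim that $\|\mathbf{h}_i\|_2,\|\mathbf{h}_i'\|_2\leq a_i$ and $\|\mathbf{h}_i-\mathbf{h}_i'\|_2\leq i\rho a_i$. This is clear for $i=0$. Since $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, the induction step is
\begin{align}
\|\mathbf{h}_{i+1}\|_2,\ \|\mathbf{h}_{i+1}'\|_2&\leq\alpha a_i+\alpha=a_{i+1},\\
\|\mathbf{h}_{i+1}-\mathbf{h}_{i+1}'\|_2&\leq\alpha\|\mathbf{h}_i-\mathbf{h}_i'\|_2+\rho\alpha(\|\mathbf{h}_i'\|_2+1)\leq(i+1)\rho a_{i+1}.
\end{align}
At $i=l+1$ we get $\|\mathbf{f}_{\bt}(\x)-\mathbf{f}_{\bl}(\x)\|_2\leq A(\x)\min\{2,(l+1)\rho\}$. Now apply~\eqref{eq:lip}.\hfill$\square$

\section{Proof for Lemma~\ref{lem:mean}}\label{app:mean}

From $\cosh y\leq e^{y^2/2}$ and $e^z\geq1+z$, every real $y$ satisfies
\begin{align}
e^{-y-y^2/2}\leq2-e^{y-y^2/2}\leq1-y+y^2/2 .
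\end{align}
Take $y=tY$ with $t=\tau/(2v)$. Then $\E\{e^{-tY-t^2Y^2/2}\}\leq e^{-t\E\{Y\}+t^2v/2}$. By independence, the random variable
\begin{align}
\exp\Big(Mt\big(\E\{Y\}-\EZ\{Y\}\big)-\frac{Mt^2}{2}\big(v+\EZ\{Y^2\}\big)\Big)
\end{align}
has mean at most $1$. On the event in the lemma it is at least $e^{M(t\tau-t^2v)}=e^{M\tau^2/(4v)}$. Markov's inequality gives the claim.\hfill$\square$

\section{Proof for Theorem~\ref{thm:gen}}\label{app:gen}

The function $A$ is affine in $\|\x\|_2$ with nonnegative coefficients. Minkowski's inequality therefore gives $\E\{A^2\}\leq B^2$ and, on $\mathcal{E}$, also $\EZ\{A^2\}\leq B^2$. For $\bl\in\Theta_R$, put
\begin{align}
Y_{\bl}=\ln p_{\bt_o}(u|\x)-\ln p_{\bl}(u|\x).
\end{align}
By Lemma~\ref{lem:net}, $|Y_{\bl}|\leq4A$. Hence $\E\{Y_{\bl}^2\}\leq16B^2$ and, on $\mathcal{E}$, $\EZ\{Y_{\bl}^2\}\leq16B^2$.

Cut $\Theta_R$ into $N^{d_s}$ equal cubes. Suppose that $\mathcal{E}$ occurs and $G_{\mathcal{Z}}>\varepsilon$, and let $\bl$ be the center of a cube containing $\bt_{\mathcal{Z}}$. Then $\|\bt_{\mathcal{Z}}-\bl\|_\infty\leq R/N$, so Lemma~\ref{lem:net} and the choice of $N$ give
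\begin{align}
|\ln p_{\bt_{\mathcal{Z}}}(u|\x)-\ln p_{\bl}(u|\x)|\leq\frac{\varepsilon A(\x)}{4B}.
\end{align}
Replacing $\bt_{\mathcal{Z}}$ by $\bl$ thus changes each of $J$ and $J_{\mathcal{Z}}$ by at most $\varepsilon/4$. Since $G_{\mathcal{Z}}>\varepsilon$ and $J_{\mathcal{Z}}(p_{\bt_o})\leq J_{\mathcal{Z}}(p_{\bt_{\mathcal{Z}}})$, we obtain
\begin{align}
J(p_{\bt_o})-J(p_{\bl})>\frac{3\varepsilon}{4},\qquad
J_{\mathcal{Z}}(p_{\bt_o})-J_{\mathcal{Z}}(p_{\bl})\leq\frac{\varepsilon}{4}.
\end{align}
So one of the $N^{d_s}$ fixed centers $\bl$ satisfies both $\E\{Y_{\bl}\}-\EZ\{Y_{\bl}\}>\varepsilon/2$ and $\EZ\{Y_{\bl}^2\}\leq16B^2$. Lemma~\ref{lem:mean} with $\tau=\varepsilon/2$ and $v=16B^2$, summed over the centers, gives~\eqref{eq:gen}. Chebyshev's inequality gives $\Prob(\mathcal{E}^c)\leq\sigma^2/[M(\delta^2-\mu)^2]$, and~\eqref{eq:gen2} follows.\hfill$\square$

\section{Proof for Corollary~\ref{cor:main}}\label{app:main}

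Fix a network and $R$ as in Theorem~\ref{thm:approx} with accuracy $\varepsilon/2$. Apply Theorem~\ref{thm:gen} with accuracy $\varepsilon/2$ and $\delta^2=\mu+1$. The right side of~\eqref{eq:gen} is summable in $M$, so by the Borel-Cantelli lemma, almost surely $\{G_{\mathcal{Z}}>\varepsilon/2\}\cap\mathcal{E}$ occurs for only finitely many $M$. By the strong law of large numbers, almost surely $\mathcal{E}$ occurs for all large $M$. Hence both terms in~\eqref{eq:split} are eventually at most $\varepsilon/2$.\hfill$\square$

\section{Proof for Corollary~\ref{cor:form}}\label{app:form}

Lemma~\ref{lem:net} gives $G_{\mathcal{Z}}\leq4\E\{A\}\leq4B$, so we may assume $\varepsilon<4B$. Then
\begin{align}
N\leq\frac{16(l+1)B}{\varepsilon}\leq\frac{\alpha\delta_2}{\varepsilon}.
\end{align}
Put $T=M\varepsilon^2/(1024\delta_1)$. Under (a), $N^{d_s}\leq e^{T}$. Under (b), $\alpha\leq(\delta_2/\varepsilon)^2$, so $N^{d_s}\leq(\delta_2/\varepsilon)^{3d_s}\leq e^{3T}$. Since $\delta_1\geq B^2$, the first term of~\eqref{eq:gen2} is at most $N^{d_s}e^{-4T}\leq e^{-T}$ in both cases.\hfill$\square$

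\end{document}
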